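# Subtour elimination by projection needs more than quadratic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical flow formulations of routing problems come in two sizes. Those with one or two commodities have $O(n^2)$ constraints but do not imply the subtour elimination inequalities. Those with one commodity per customer imply them, and have $\Theta(n^3)$ constraints. We prove that no choice of extra variables combines the size of the former with the strength of the latter. There is an absolute constant $c>0$ such that, for all large $n$, at least $n^{2+c}$ inequalities are needed by:

– any linear formulation of the symmetric or asymmetric Traveling Salesman Problem on the complete graph whose relaxation implies all subtour elimination inequalities,

– any linear extended formulation of the subtour elimination (Held–Karp) polytope,

– any linear formulation of the Capacitated Vehicle Routing Problem whose relaxation implies these inequalities, if some feasible solution has a route with $n$ customers.

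No symmetry or flow structure is assumed, but the constraints must not depend on the travel costs. The constant $c$ is very small.

**Key words.** Vehicle routing – Traveling salesman problem – Projection – Extension complexity

## 1. Introduction

The subtour elimination (SE) inequalities of Dantzig et al. [5] are basic to linear programming (LP) methods for the Traveling Salesman Problem (TSP) and the Capacitated Vehicle Routing Problem (CVRP). Since they are exponential in number, many *compact* formulations have been designed to replace them with extra variables.

These formulations were compared by Langevin et al. [10] and Padberg and Sung [14] for the TSP, and by Gouveia [8] and Letchford and Salazar-González [11] for the CVRP. In [11], the one-commodity formulation of Gavish and Graves [7] and a two-commodity formulation turn out to give the same bound. The SE inequalities appear with the multi-commodity formulations, which go back to Wong [16], and whose cubic size leads those authors to doubt their practical use. This raises a question that no comparison of individual models can settle. Could some formulation not yet invented imply the SE inequalities with only quadratically many constraints?

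To our knowledge, the only general lower bound has been $\Omega(n^2)$, by a dimension count. The exponential bounds of Yannakakis [17] and Fiorini et al. [6] concern the integer polytope, not this relaxation. The closest work is on the spanning tree polytope, which also has formulations of cubic size [12, 16]. There, Khoshkhah and Theis [9] and Brugger [1] found limits to the standard lower bound methods, Pokutta [15] studied symmetric formulations, and a recent preprint [18] proves the general bound $\Omega(n^3/\log^7 n)$.

That bound does not apply to routing. A formulation of the TSP need only represent Hamiltonian paths, not all trees, and it can exploit both families of degree equations. A tour is tight for only $O(n^2)$ SE inequalities, whereas a tree can be tight for exponentially many.

We answer the question in the negative. The lower bound uses only integer tours, so it holds for every relaxation that lies between the convex hull of the tours and the SE inequalities.

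Section 2 states the theorem and outlines the proof. Section 3 collects estimates on random sets. Section 4 shows that every small formulation behaves locally like a flow formulation. Section 5 constructs a sequence of distributions on customer sets. Section 6 builds one tour on which these distributions need too many different constraints. Section 7 lists what remains open.

Throughout, the graph is complete, vertex $0$ is the depot, and $V_c=\{1,\dots,n\}$. A *tour* is a directed Hamiltonian circuit. An ordered pair $(u,v)$ is an *exit* of $S$ if $u\in S$ and $v\notin S$, and an *entry* if the reverse holds. We write $\operatorname{cut}_H(S)$ for the number of exits and entries on the tour $H$. "Whp" means with probability $1-o(1)$ as $n\to\infty$, and "polylog" means $(\log n)^{O(1)}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

## 2. Formulations and factorizations

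### 2.1. The main theorem

In the two-index space, the SE inequalities are
$$x(\delta^+(S))\ge 1\qquad(\emptyset\ne S\subseteq V_c),\tag{1}$$
or $x(\delta(S))\ge2$ in the undirected case. A *formulation* is a system of linear equations and inequalities in $x$ and any number of extra variables, such that every tour extends to a solution. Its *size* is its number of inequalities, bounds included. Equations are free, and integrality conditions are ignored.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every directed or undirected formulation whose projection satisfies the SE inequalities has size at least $n^{2+c}$.*

**Corollary 1.** *For large $n$, the same bound holds for:*

*(a) every linear extended formulation of the directed or undirected subtour elimination polytope;*

*(b) every formulation of the undirected TSP that implies the degree equations and whose LP bound is at least the subtour bound for all metric costs;*

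*(c) every linear system that represents all feasible solutions of a CVRP instance and implies its SE inequalities, provided that some feasible solution has a route with $n$ customers.*

*Proof.* Part (a) is a special case. For (b), adding a large constant to all costs makes them metric and shifts both bounds equally. The comparison therefore holds for all costs, so the projection lies in the subtour polytope. For (c), fix the other routes by equations. The $n$ customers can still be visited in any order. □

### 2.2. Terms

From now on, suppose that a formulation of size less than $n^{2+c}$ implies (1).

**Lemma 1.** *There are $O(n^{2+c}\log n)$ functions $\beta_k:2^{V_c}\to\{0,1\}$, and numbers $0\le\alpha_k(H)\le n+1$, such that for every tour $H$ and every $S\ne\emptyset$,*
$$\operatorname{cut}_H(S)-2-n^{-5}\le\sum_k\alpha_k(H)\beta_k(S)\le\operatorname{cut}_H(S)-2.\tag{2}$$

*Proof.* We follow Yannakakis [17]. By Farkas' lemma, the slack of (1) is a non-negative combination of $1$ and the slacks of the formulation. Evaluate this identity at an extension of each tour. This gives an exact non-negative factorization of $\operatorname{cut}_H(S)-2$. Scale each non-zero factor depending on $S$ to have maximum $1$, and replace it by its first $\lceil10\log_2n\rceil$ binary digits. □

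We call the indices $k$ *terms*, and put $\beta_k(\emptyset)=0$. The empty set has negligible probability wherever (2) is averaged.

### 2.3. Outline and parameters

In Wong's formulation, a term corresponds to an arc and a customer, and there are $n$ terms per arc. We show that any small formulation also has terms attached to arcs. Along most of a tour, they pay some amount $\varphi$ for an exit and $2-\varphi$ for an entry. These amounts are nearly constant on suitable classes of sets.

We then construct $L$ classes and a single tour. For each $p\le L$, the tour has an arc with $\varphi\approx2$ on class $p$ and $\varphi\approx0$ on all earlier classes. Each class thus needs a new term for a typical arc, and there are not enough terms.

Put $L=\lceil n^{2c}\rceil$, and choose integers
$$L\ll B\ll W\ll B'\ll M,$$
each a sufficiently large absolute power of its predecessor. Finally, take $c$ so small that $n$ exceeds a sufficiently large power of $M$. A failure probability that is a fixed negative power of one parameter then survives a union bound over any fixed polynomial in the earlier ones.

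## 3. Random unions of blocks

Identify $S\subseteq X$ with $s\in\{\pm1\}^X$, where $s_v=1$ means $v\in S$. Unless stated otherwise, $\mathbb E$ refers to the uniform distribution. Write $g=\sum_Y\hat g(Y)\chi_Y$, where $\chi_Y(s)=\prod_{v\in Y}s_v$.

We use two standard facts (O'Donnell [13, Chapter 9]). The first is hypercontractivity:
$$\sum_Y\rho^{|Y|}\hat g(Y)^2\le\|g\|_{1+\rho}^2\qquad(0\le\rho\le1).$$
If $|g|\le1$ and $\Delta\ge1$, it gives
$$\sum_Y\Delta^{-|Y|}\hat g(Y)^2\le4\bar g^2,\qquad\text{where }\bar g:=\mathbb E|g|+2^{-\Delta}.\tag{3}$$
The second concerns a multilinear polynomial of fixed degree $d$ in independent uniform signs. With probability $1-n^{-\omega(1)}$, its absolute value is at most $(\log n)^d$ times the Euclidean norm of its coefficients. We call this the *polynomial tail bound*.

A *blocking* of $X$ is obtained as follows. Divide $X$ into at most $B$ fixed parts, each with its own $B$ labels. Independently give each vertex $v$ a uniform label $\pi(v)$ of its part and a uniform sign $r_v$. The vertices with a given label and sign form a *block*. For a sign vector $z$ indexed by the labels, define $S_z$ by $s_v=r_vz_{\pi(v)}$. Thus $S_z$ selects one of the two blocks of each label.

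Write $Y\to I$ if $I$ is the set of labels occurring an odd number of times in $Y$. Let $z_I$ and $r_Y$ denote products of coordinates. For uniform $z$,
$$\mathbb E_z[z_Ig(S_z)]=\sum_{Y\to I}\hat g(Y)r_Y.\tag{4}$$
Let $\rho_v(z)$ be the average of $z$ over the labels of the part containing $v$. By Hoeffding's inequality, all $|\rho_v(z)|$ are at most $B^{-1/3}$, except with probability $\zeta:=2Be^{-B^{1/3}/2}$. Hence
$$\Pr[Y\to I]=\mathbb E_z\Big[z_I\prod_{v\in Y}\rho_v(z)\Big]\le B^{-|Y|/3}+\zeta.\tag{5}$$

We will also prescribe the membership of a few random vertices. Let $Z\subseteq X$ with $|Z|\ge n/3$, and let $U$ be a uniform sequence of $m\le M^2$ distinct vertices of $Z$. Prescribe a pattern of signs on $U$, and choose the other signs uniformly.

**Observation 1.** *Outside an event of probability $e^{-\sqrt n}$, the resulting set has density at most $2$ with respect to the uniform distribution.*

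Indeed, the density at $S$ is $2^m$ times the probability that $U$ sees the prescribed pattern in $S$. This is at most $(1+O(n^{-1/5}))^m$ when $|S\cap Z|$ is within $n^{4/5}$ of $|Z|/2$.

**Lemma 2.** *Let $|g|\le1$ and $\log n\le\Delta\le B^{1/10}$.*

*(a) The mean square of $\mathbb E_zg(S_z)-\mathbb Eg$ is $O(\Delta B^{-1/3}\bar g^2)$.*

*(b) Fix functions $x(z)\in\{\pm1\}^m$ and $\xi(z)\in[-1,1]$. Evaluate $\mathbb E_z[\xi(z)g(S_z)]$ in two ways: with the signs on $U$ replaced by $x(z)$, and with them replaced by independent uniform signs. The expected absolute difference, over $U$ and the blocking, is $O(m\sqrt{\Delta/n}\,\bar g)$.*

*The same statements hold with $B'$ in place of $B$.*

*Proof.* Part (a) follows from (3)–(5), since the products $r_Y$ are orthonormal.

For (b), change one position $i$ at a time. Condition on the other vertices of $U$, and let $v$ be the vertex at position $i$. Obtain $g_z$ from $g$ by setting the earlier positions according to $x(z)$ and averaging over the later ones. The change is
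$$\mathbb E_z\Big[\xi(z)x_i(z)\sum_{Y\ni v}\hat g_z(Y)\chi_{Y\setminus v}(S_z)\Big].$$
Its mean square over the blocking is at most
$$\zeta+\mathbb E_{z,z'}\sum_{Y\ni v}B^{-(|Y|-1)/3}|\hat g_z(Y)\hat g_{z'}(Y)|.$$
Average over $v$, and use $|Y|B^{-(|Y|-1)/3}\le\Delta^{1-|Y|}$. By (3) and Cauchy–Schwarz, the result is $O(\Delta/n)(\mathbb E_z\bar g_z)^2$. By Observation 1, the expectation of $\bar g_z$ over the other vertices is $O(\bar g)$. □

## 4. Terms attached to arcs

Fix sets $X_1\supseteq\dots\supseteq X_L\supseteq Z$ of customers, with $|Z|\ge n/2$. At *level* $j$ we consider subsets of $X_j$, and $\mathbb E_j$ denotes their uniform average.

In this section $\Delta=5\log_2n$. Let $d$ be a constant with $B'^{(d-2)/3}\ge n^{40}$, and put $\theta=(\log n)^{-4d}$. For a vertex or a pair $e$, define
$$I_g(e)=\bar g^{-2}\sum_{Y\supseteq e,\ |Y|\le d}\hat g(Y)^2.$$
By (3), these numbers sum to at most polylog. A vertex $v$ is *influential* for $g$ if $I_g(v)\ge\theta$.

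A *descendant* of term $k$ at level $j$ is obtained from the restriction of $\beta_k$ to $X_j$ by at most $d$ successive substitutions $s_{v'}:=\pm s_v$. In each substitution, $v$ and $v'$ must be distinct and influential for the current function. A term has at most polylog descendants at each level, itself included.

**Definition 1.** *Term $k$ is attached to the pair $e$ at level $j$ if $I_g(e)\ge\theta$ for one of its descendants $g$ at that level. The set of these terms is $\mathcal K_j(e)$.*

At each level, a term is attached to at most polylog pairs. For a uniform pair from $Z$ or from $X_j$, it follows that
$$\mathbb E_e|\mathcal K_j(e)|\le L^{2/3}.\tag{6}$$

Let $U=(v_1,\dots,v_m)$ be a uniform sequence of distinct vertices of $Z$, with $M\le m\le M^2$, and put $e_i=(v_i,v_{i+1})$. Independently take a *fine* blocking of $V_c$, with one part and $B'$ labels. Put $T=B'^2$. A tour is *compatible* if:

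– all but at most $T$ of the $e_i$ are arcs of it, and

– all but at most $T$ of its other arcs join two customers outside $U$ that lie in the same fine block and in exactly the same sets $X_j$.

Given a tour, define
$$\Phi_i^j=\sum_{k\in\mathcal K_j(e_i)}\min\{\alpha_k,2m\}\,\beta_k.$$
Call the index $i$ *sound* if the following hold at every level $j$.

(S1) Whenever $1\le|i-i'|\le2W$, the mean of $(\Phi_i^j+\Phi_{i'}^j-2)^2$ under $\mathbb E_j$ is at most $m^{-1/20}$, conditional on the earlier pair being an exit and the later one an entry.

(S2) If $k$ is attached to $e_i$ at some level, $\alpha_k\ge L^{-2}$ and $\mathbb E_j\beta_k\ge1/W$, then $k\in\mathcal K_j(e_i)$.

**Proposition 1.** *Whp, no term is attached to two different pairs $e_i$, even at different levels, and every compatible tour has at most $mB'^{-1/20}$ unsound indices.*

*Proof.* None of the random events used below depends on the coefficients $\alpha_k$.

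For a given term, at most $Lm^6\,\mathrm{polylog}$ pairs $e$ satisfy $I_g(e)\ge m^{-6}$ for some descendant $g$ at some level. Two different pairs $e_i$ involve at least three random vertices. The probability that two of them have this property is therefore at most $m^{O(1)}n^{-3}$. Whp this happens for no term, which proves the first assertion.

Now fix a level and omit $j$. Let $\nu$ be the distribution that agrees with the fine set $S_z$ on $X_j\setminus U$ and is independently uniform on $U$.

*Step 1: each term is well represented by a descendant.* Call a substitution *valid* if $v,v'\notin U$, $\pi(v)=\pi(v')$, and its sign is $r_vr_{v'}$. A valid substitution does not change the function on the support of $\nu$.

A given sequence of $d$ substitutions is valid with probability at most $B'^{-d}$, so whp no term has such a sequence. For each $k$, take a maximal valid sequence, and let $g$ be the resulting descendant. Its influential vertices outside $U$ have distinct labels. We claim that whp, for all $k$ and $i$,
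$$|\mathbb E_\nu\beta_k-\mathbb Eg|\le\bar g/10,\qquad
|\mathbb E_\nu[\beta_k\chi_{e_i}]|\le\big((\log n)^d\sqrt{I_g(e_i)}+1/n\big)\bar g.\tag{7}$$

To see this, fix $U$ and a sequence of substitutions, and condition on its validity. The labels and signs of the variables not eliminated remain independent and uniform. By (4), the two expectations in (7) are sums of $\hat g(Y)r_{Y\setminus U}$ over sets with $Y\setminus U\to\emptyset$. In the first sum $Y\cap U=\emptyset$, and in the second $Y\cap U=e_i$.

By (5) and Chebyshev's inequality, the sets with $|Y|>d$ contribute at most $n^{-6}\le\bar g/n$, except with probability $n^{-20}$. The polynomial tail bound now gives the second estimate.

For the first, every non-empty $Y\to\emptyset$ contains two vertices with equal labels. Consider the sum of $I_g(\{v,v'\})$ over such pairs outside $U$. Expose the influential vertices first, and suppose that their labels are distinct. Each further vertex $v$ adds at most $dI_g(v)\le d\theta$. The conditional means of these increments total at most $\mathrm{polylog}/B'$. The exponential moment bound shows that the sum is $O(\theta\log n)$, except with probability $n^{-10}$. The polynomial tail bound gives the first estimate. A union bound over terms, levels and sequences proves the claim.

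*Step 2: attached terms carry almost all of the slack.* By (7), $\bar g\le2\mathbb E_\nu\beta_k+2n^{-5}$. Recall that $I_g(e_i)\ge m^{-6}$ for at most one $i$. Consequently, $-\sum_i\mathbb E_\nu[\beta_k\chi_{e_i}]$ is at most:

– $\bar g/4$, if $k$ is attached to none of the $e_i$ at this level;

– $\mathbb E_\nu[\beta_k\mathbf 1(e_i\text{ is cut})]+\bar g/m$, if $k\in\mathcal K(e_i)$.

A term that is non-zero somewhere on the support of $\nu$ has $\alpha_k\le m+T$, so the truncation in $\Phi_i$ has no effect there. Put $a=\sum_i\mathbb E_\nu[\Phi_i\mathbf 1(e_i\text{ is cut})]$. Let $a'$ be the sum of $\alpha_k\mathbb E_\nu\beta_k$ over the unattached terms.

If $e_i$ is an arc of the tour, then $\mathbb E_\nu[\operatorname{cut}_H\chi_{e_i}]=-1/2$. Otherwise this expectation is zero. Thus (2) gives
$$m/2-O(T)\le a+a'/2,\qquad a+a'\le m/2+T,$$
and hence
$$a\ge m/2-O(T),\qquad a'=O(T).\tag{8}$$

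*Step 3: the payment for a gap is nearly constant.* Fix $1\le h\le2W$. The *gap* at $i$ is $\{v_{i+1},\dots,v_{i+h}\}$. Let $D_i=\Phi_i+\Phi_{i+h}-2$, evaluated with $e_i$ forced to be an exit and $e_{i+h}$ an entry. Divide the indices into families by their residue modulo $h+1$.

For a set $J$ of indices in one family, use the pattern that contains all of $U$ except the gaps in $J$. With this pattern, (2) gives, for every $z$,
$$\sum_{i\in J}D_i\le T.\tag{9}$$

Consider a product of at most four factors $D_i$ or $\Phi_i$, with the signs at their endpoints prescribed. Its average over $z$ hardly depends on the other signs on $U$. Indeed, whp all $|\mathcal K(e_i)|\le m^2$. Expand the product into terms, condition on the endpoints, and apply Lemma 2(b). The expected total error is $m^{O(1)}n^{-1/2}$.

By Markov's inequality, whp the error is at most $n^{-1/4}$ for each of the polynomially many specific patterns used below. The same holds on average over the random sets $J$ used below. We absorb these errors, and write $\langle\cdot\rangle$ for the common average.

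Patterns with a single gap show that
$$-2\le D_i,\qquad\langle D_i^4\rangle=O(T^4).$$
Likewise, the mean of each $\Phi_i$ at an exit or an entry is $O(T)$. So (8) yields $\sum_i\langle D_i\rangle\ge-O(WT)$. By (9), each family contributes at most $T+o(1)$ to this sum. Hence each family also contributes at least $-O(WT)$.

Take a family of size $\kappa\ge m/(3W)$, and open all its gaps. The average $\bar D$ of its $D_i$ satisfies $-2\le\bar D\le T/\kappa$ and has mean at least $-O(WT/\kappa)$. Therefore $\langle\bar D^2\rangle=O(WT/\kappa)$.

Let $\mu_2$ and $\mu_3$ be the averages of $\langle D_i^2\rangle$ and $\langle D_i^3\rangle$ over the family. Choose a uniform subset $J$ of $t=\lceil m^{1/8}\rceil$ indices, and put $G=\sum_{i\in J}D_i$. Then
$$\mathbb E_J\langle G^2\rangle=t\mu_2+o(1),\qquad\mathbb E_J\langle G^3\rangle=t\mu_3+o(1).$$
To check this, compute with all gaps open and first sample with replacement. Every cross term contains a factor $\bar D$, so by Cauchy–Schwarz they total $O(t^3T^2\sqrt{WT/\kappa})$. Forbidding repetitions changes the result by $O(t^5T^3/\kappa)$.

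Now open only the gaps in $J$. By (9),
$$0\le(T-G)(G+2T)^2=4T^3-3TG^2-G^3.$$
Since $\mu_3\ge-2\mu_2$, we obtain $\mu_2=O(T^2/t)\le m^{-1/9}$. Thus $\langle D_i^2\rangle\le m^{-1/18}$ for all but a fraction $m^{-1/18}$ of the indices.

*Step 4: passing to the uniform distribution.* For given $i$ and $h$, consider the linear combinations of $1$ and the terms in $\mathcal K(e_i)\cup\mathcal K(e_{i+h})$, with the endpoint signs forced. By (6), their number of coefficients is at most $B'^{1/12}$, except with probability $O(LB'^{-1/12})$.

For a coefficient vector $y$ representing the function $u$, use the squared norm $\mathbb Eu^2+\|y\|^2/n$, and take an orthonormal basis. The product of two basis functions is bounded by $n^2$, and its mean absolute value is at most $1$. By Lemma 2(a), its averages under $\nu$ and $\mathbb E$ differ by $O(B'^{-1/3}\log n)$ in mean square.

Except with probability $B'^{-1/7}$, the two Gram matrices therefore differ by at most $1/2$ in operator norm. In that case, simultaneously for all $y$,
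$$\mathbb Eu^2\le2\mathbb E_\nu u^2+\|y\|^2/n.$$
Applied to $D_i$, this gives the inequality in (S1). By Markov's inequality, whp at most $\frac12mB'^{-1/20}$ indices violate (S1), over all $h$ and all levels.

For (S2), take a term attached to $e_i$ at some level, with $\mathbb E\beta_k\ge1/W$. By Lemma 2(a), $\mathbb E_\nu\beta_k\ge1/(2W)$, except with probability $O(W^2B'^{-1/3}\log n)$. By (6), whp at most $mB'^{-1/4}$ indices have a term for which this fails. Any other violation of (S2) contributes at least $1/(2WL^2)$ to $a'$, and different indices contribute through different terms. By (8), there are $O(TWL^2)$ such indices per level. □

## 5. The levels

We now construct the sets $X_j$ by a random process, starting from $X_1=V_c$. From here on,
$$\Delta=L^5,\qquad\varepsilon=L^{-6},\qquad\delta=L^{-20}.$$

### 5.1. A class of sets

Given $X_j$, choose a uniform ordered pair $e^*_j$ in it, called the *reference pair*. By (6), whp $|\mathcal K_j(e_j^*)|\le L^2$ at every level.

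Let $q$ be a sequence of four distinct vertices of $X_j$. Take the constant $1$ and the terms attached at level $j$ to $e_j^*$ or to one of the three consecutive pairs of $q$. Multiply each by the indicator of each sign pattern on $q\cup e_j^*$. Let $\mathcal U_j(q)$ be the span of these products.

A set $S$ is *exceptional for $q$* if $u(S)^2>W\,\mathbb E_ju^2$ for some $u\in\mathcal U_j(q)$. The maximum of $u(S)^2/\mathbb E_ju^2$ is the sum of the squares of an orthonormal basis at $S$. Its mean is therefore $\dim\mathcal U_j(q)$. So a uniform $S$ is exceptional for a uniform $q$ with probability $O(L^2/W)$.

Call $S$ *regular* if it is exceptional for at most a fraction $W^{-1/2}$ of the sequences $q$. All but a fraction $o(1)$ of the sets are regular.

Among the regular sets for which $e_j^*$ is an exit, let $\mathcal C_j$ be a largest class on which all terms of $\mathcal K_j(e^*_j)$ are constant. It has measure at least $2^{-L^2-3}$.

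### 5.2. Removing the bias

A *density* is a non-negative function of mean $1$. For a density $\psi$, let $C(\psi)$ be the symmetric matrix with zero diagonal and entries $\hat\psi(\{v,v'\})$. If $\psi\le2^\Delta$, then (3) gives
$$\sum_Y\Delta^{-|Y|}\hat\psi(Y)^2\le16.\tag{10}$$
In particular, $\|C(\psi)\|_F=O(\Delta)$.

We obtain $X_{j+1}$ from $X_j$ by two kinds of deletion. A *random* deletion removes each remaining vertex independently with probability $\varepsilon$. A *special* deletion removes $\lceil\sqrt n\rceil$ chosen vertices.

**Lemma 3.** *With $O(L^{9/2})$ deletions per level, whp one obtains at every level a density $\psi_j\le2^\Delta$, supported on $\mathcal C_j$, with the following properties.*

*(a) $\sum_{v\in X_{j+1}}\hat\psi_j(v)^2\le n^{-1/5}$.*

*(b) Let $\Pi_j$ project onto the eigenspaces of $C(\psi_j)$ with eigenvalues outside $[-\delta,\delta]$. Let $R_j'$ and $R_j''$ be the sets removed by the last two random deletions. For $x$ in the range of $\Pi_j$ and $R\in\{R_j',R_j''\}$,*
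$$\varepsilon\|x_{X_{j+1}}\|^2\le\|x_R\|^2+n^{-1/10}\|x\|^2.$$

*Proof.* Start with the uniform density $\psi$ on $\mathcal C_j$. Let $u$ be the vector of its coefficients $\hat\psi(v)$ on the vertices not yet deleted. Initially $\|u\|=O(L)$, by (3).

Repeat the following round $\lceil L^{9/2}\rceil$ times. Make a special deletion of the vertices with largest $|u_v|$, after which $\|u\|_\infty=O(\sqrt\Delta\,n^{-1/4})$. Then make a random deletion, removing a set $R$. On the vertices present just before this random deletion, put
$$g_v=\eta\,u_v\big(\mathbf 1_R(v)/\varepsilon-1\big),\qquad\eta=\min\Big\{1,\frac{\sqrt\varepsilon}{\|u\|\log n}\Big\},$$
and put $g_v=0$ elsewhere. Replace $\psi$ by the density proportional to
$$\psi(s)\,(1+g\cdot s)\,\mathbf 1(|g\cdot s|\le1/2).$$

The $g_v$ are independent and centred. They are bounded by $n^{-1/5}$, and their variances sum to at most $(\log n)^{-2}$. By Bernstein's and Markov's inequalities, the indicator removes $\psi$-mass at most $n^{-10}$, except with negligible probability. The mean squares of $g\cdot u$ and of $\|C(\psi)g\|$ are $L^{O(1)}n^{-1/2}$. Whp both quantities are at most $n^{-1/8}$ in absolute value, in all rounds.

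Before truncation and normalization, the mean of $s$ changes by $g+C(\psi)g$, and the total mass changes by $g\cdot u$. On the surviving vertices, $g=-\eta u$. The new vector is therefore within $n^{-1/9}$ of the restriction of $(1-\eta)u$. Each round either reduces $\|u\|$ by at least $\sqrt\varepsilon/(2\log n)$, or leaves it at most $n^{-1/9}$. This proves (a). Each round at most doubles the maximum of $\psi$, so $\psi\le2^\Delta$ throughout.

Let $\psi_j$ be the final density. The rank of $\Pi=\Pi_j$ is $O(\Delta^2/\delta^2)$. Make a special deletion of the vertices with largest $\Pi_{vv}$. On the remaining vertices, $\sum_v\Pi_{vv}^2\le L^{O(1)}n^{-1/2}$.

Finish with two random deletions. Suppose that one of them removes $R$ from a set $X$, and let $\mathbf 1_R,\mathbf 1_X$ denote the coordinate projections. Then
$$\mathbb E\|\Pi(\mathbf 1_R-\varepsilon\mathbf 1_X)\Pi\|_F^2\le\sum_{v\in X}\Pi_{vv}^2.$$
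Markov's inequality and $X\supseteq X_{j+1}$ give (b). □

Put $Z=X_{L+1}$. The random deletions remove an expected fraction $O(L^{-1/2})$ of the customers, and the special ones remove at most $n^{3/5}$ customers. So whp $|Z|\ge n/2$.

**Observation 2.** *Given $X_j$ and $e_j^*$, a uniform sequence of at most $M^2$ distinct vertices of $Z$ can be coupled with a uniform such sequence from $X_j$. The probability that they differ while $|Z|\ge n/2$ is at most $n^{-1/3}$.*

To see this, let the random deletions also act on the vertices already removed by special deletions. The vertices of $X_j$ that survive all random deletions form an exchangeable subset, independent of $e_j^*$. This subset contains $Z$ and at most $n^{3/5}$ other vertices.

## 6. The tour

### 6.1. The coarse blocks

Divide $X_j\setminus X_{j+1}$ into three parts: $R_j'$, $R_j''$ and the rest. Let $Z$ be one more part. Take a *coarse* blocking of $V_c$ with these parts and $B$ labels per part.

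The labels and blocks of $X_j\setminus X_{j+1}$ have *stage* $j$, and those of $Z$ have stage $L+1$. At level $j$, the labels of stage greater than $j$ are called *later*. From now on, $S_z$ denotes the coarse set restricted to $X_j$. Define
$$\mu_b=\mathbb E_z[z_b\psi_j(S_z)],\qquad\Sigma_{bb'}=\mathbb E_z[z_bz_{b'}\psi_j(S_z)].$$

**Lemma 4.** *Whp, the following hold at every level $j$. First, $\mathbb E_z\psi_j(S_z)=1+o(1)$. Second, $\|\mu_{\rm later}\|\le B^{-1/30}$. Third, the principal submatrix of $\Sigma$ on the later labels and any one label of stage $j$ has all eigenvalues at least $\delta':=L^{-18}$.*

*Proof.* Apply (4) with $|I|\le2$, and first consider the contributions with $|Y|>|I|$. For fixed $Y\neq\emptyset$, the probability of such a contribution is $O(B^{-|Y|/12})+B^3\zeta$. For $|Y|<12$ this holds because two labels must coincide. For larger $Y$, sum (5) over the at most $B^3$ choices of $I$. By (10), these contributions have total mean square $O(\Delta B^{-1/12})$.

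Let $A$ be the matrix with entry $r_v$ in position $(\pi(v),v)$ and zeros elsewhere. Write $C=C(\psi_j)$, and let "off" set the diagonal of a matrix to zero. Up to errors of Frobenius norm $o(B^{-1/30})$, whp
$$\mathbb E_z\psi_j(S_z)=1,\qquad\mu=A(\hat\psi_j(v))_v,\qquad\Sigma=I+\operatorname{off}(ACA^{\mathsf T}).$$
Since $A$ preserves squared norms in expectation, Lemma 3(a) gives the bound on $\mu_{\rm later}$.

For a fixed matrix $P$, expanding the square gives the familiar sketching estimate (compare [3])
$$\mathbb E\|P^{\mathsf T}A^{\mathsf T}AP-P^{\mathsf T}P\|_F^2\le2\|P\|_F^4/B.\tag{11}$$
Put $\Pi=\Pi_j$. By (11), whp $\|Ax\|^2=\|x\|^2\pm\delta\|x\|^2$ for all $x$ in the range of $\Pi$. The same error bound holds for the restrictions of $x$ to $R_j'$, $R_j''$ and $X_{j+1}$.

Split $C=C_1+C_2$, where $C_1=\Pi C\Pi$ and $\|C_2\|\le\delta$. We show that $\operatorname{off}(AC_2A^{\mathsf T})$ and the diagonal of $AC_1A^{\mathsf T}$ are small.

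For the first matrix, assign the labels independently to two sides. It equals four times the average of its submatrix with rows on the first side and columns on the second. Except with exponentially small probability, each part has at least $B/3$ labels on each side. Given the sides of all labels and vertices, the two halves of $A$ are independent. Apply (11), with $B/3$ in place of $B$, to one half and then to the other. The expected squared norm of the submatrix is at most $\delta^2+O(\Delta^2B^{-1/2})$. Hence $\mathbb E\|\operatorname{off}(AC_2A^{\mathsf T})\|\le5\delta$, and this norm exceeds $\delta'/2$ with probability $O(L^{-2})$.

For the diagonal, the contributions of pairs $v\ne v'$ have total mean square $O(\Delta^2/B)$. The numbers $c_v=|(C_1)_{vv}|=|(C_2)_{vv}|$ are at most $\delta$, and their sum is $O(\Delta^2/\delta)$. So the sum of $c_vc_{v'}$ over distinct vertices with equal labels has mean $L^{O(1)}/B$, and whp is at most $\delta^2$. The sum $t$ of the $c_v$ over any one label then satisfies $t^2\le\delta t+2\delta^2$, so $t\le2\delta$.

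We conclude that whp $\|\Sigma-I-AC_1A^{\mathsf T}\|\le\delta'$ at every level. In particular, $\|\Sigma\|=O(\Delta)$. Also $C_1\succeq-\Pi$, since $I+C$ is a second moment matrix.

Suppose that a unit vector $f$, supported on the later labels and one label $b$ of stage $j$, has $f^{\mathsf T}\Sigma f<\delta'$. Put $x=\Pi A^{\mathsf T}f$. Then $1-2\delta'\le\|x\|^2\le1+\delta$, and so
$$\|f-Ax\|^2=1-2\|x\|^2+\|Ax\|^2=O(\delta').$$
The vector $f$ vanishes on the labels of some $R\in\{R_j',R_j''\}$, so $\|x_R\|^2=O(\delta')$. Lemma 3(b) gives $\|x_{X_{j+1}}\|^2=O(\delta'/\varepsilon)$, and hence $\|f_{\rm later}\|=O(L^{-6})$. But then $f^{\mathsf T}\Sigma f\ge\Sigma_{bb}-O(\Delta L^{-6})=1-o(1)$, a contradiction. □

### 6.2. The order of the blocks

The order is a mirror image about its middle. The left half contains one block of each label, in the order of stages $1,2,\dots,L+1$. The right half contains their partners in reverse order. Let $\sigma_b$ be the sign of the left block of label $b$.

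Arrange stage $L+1$ arbitrarily. Then treat $j=L,\dots,1$ in turn. We choose a vector $\lambda$ on the labels of stage at least $j$, and put
$$w_j(z)=1+\lambda\cdot z,\qquad t_b=\mathbb E_z[z_bw_j(z)\psi_j(S_z)]=(\mu+\Sigma\lambda)_b.$$
We require $\|\lambda\|\le B^{-1/40}$ and
$$\sigma_bt_b=(L+1-p)B^{-5}\ \text{ for $b$ of stage }p>j,\qquad|t_b|\ge B^{-4}\ \text{ for $b$ of stage }j.\tag{12}$$

Such a vector exists. By Lemma 4, the equations in (12) have a solution of norm $O(B^{-1/30}/\delta')$. For each $b$ of stage $j$, there is also a vector of norm at most $1/\delta'$ that changes $t_b$ by $1$ and changes no later coordinate. Add independent uniform multiples of these vectors, with coefficients in $[-B^{-2},B^{-2}]$. Each of the $3B$ inequalities then fails with probability at most $B^{-2}$.

For the labels of stage $j$, let $\sigma_b$ be the sign of $t_b$, and order their left blocks by decreasing $|t_b|$.

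The blocks of stage at least $j$ are consecutive. Give each the weight
$$y=\mathbb E_z\big[w_j(z)\psi_j(S_z)\mathbf 1(z\text{ selects the block})\big].$$
Put $\Omega=\mathbb E_z[w_j(z)\psi_j(S_z)]$. The two blocks of label $b$ have weights $(\Omega\pm\sigma_bt_b)/2$. By (12):

(O) *At level $j$, these weights are non-increasing from left to right. They drop by at least $B^{-5}/2$ at the left end of each stage $p$ with $j<p\le L$.*

By Hoeffding's inequality, $|w_j(z)-1|\le1/2$ except with probability $2e^{-B^{1/20}/8}$. This is negligible even after multiplication by $2^\Delta$. In particular, $\Omega\ge1/3$.

### 6.3. Hiding the junctions

The coefficients $\alpha_k$ may depend on the tour in any way. We must therefore keep the tour from revealing where one block ends and the next begins.

Add an empty dummy block at each end of the order. Give every block a *head* and a *tail* of vacant places, omitting the outer side of each dummy. Their lengths are independent and uniform in $\{M+1,\dots,2M\}$. Fill the places with distinct uniformly chosen vertices of $Z$, removing those vertices from their own blocks. The lengths and the vertices assigned to each block are chosen independently of the coarse blocking.

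Take an independent fine blocking. The tour $H$ leaves the depot and visits the coarse blocks in order. For each block it visits the head, then the block's own vertices grouped by fine block, and then the tail.

Let $U=(v_1,\dots,v_m)$ list the vertices of the heads and tails in tour order. Then $M\le m\le M^2$ and $H$ is compatible, so Proposition 1 applies. A *junction* is a pair $e_i$ leading from a tail to the next head. Its *quadruple* is $(v_{i-1},v_i,v_{i+1},v_{i+2})$.

**Lemma 5.** *Whp, for every level $j$ and every junction $e_i$, there is a number $\varphi_i^j\in[0,2]$ with the following property. If $S\in\mathcal C_j$ is not exceptional for the quadruple of $e_i$, then*
$$\Phi_i^j(S)=\varphi_i^j+O(1/W)\ \text{ at an exit},\qquad\Phi_i^j(S)=2-\varphi_i^j+O(1/W)\ \text{ at an entry}.\tag{13}$$
*Moreover, the exceptional sets have $\psi_j$-mass at most $W^{-1/4}$, and each sign pattern on the quadruple has $\psi_j$-mass $1/16+o(1)$.*

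*Proof.* Each quadruple is uniform in $Z$, independently of the levels. The last sentence follows by Markov's inequality from the regularity of the sets in $\mathcal C_j$ and from (10).

Next condition on the levels, both blockings, the order, the sequence $U$, and the combined length of each tail and the following head. This determines $H$ and its unsound indices. Each junction is still uniform over an interval of possible positions. This interval is shorter than $M/B$ with probability $O(B^{-2})$, and there are $O(LB)$ junctions. There are only $O(LBMB'^{-1/20})$ unsound indices. So whp $i-1$, $i$ and $i+1$ are sound for every junction $e_i$.

We now use a leave-one-out argument, as in the analysis of uniform row sampling [4]. Fix a level and an ordered pair $e$. For a disjoint ordered pair $e'$, define a positive semidefinite form on $\mathbb R^{\mathcal K_j(e)}$ by
$$P_{e'}(y)=\min_u\ \mathbb E_j\Big[\Big(\sum_ky_k\beta_k-u\Big)^2\ \Big|\ e\text{ and }e'\text{ are exits}\Big].$$
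Here $u$ ranges over the span of $1$ and the terms of $\mathcal K_j(e')$.

Suppose that $P_0,\dots,P_W$ are exchangeable forms of this kind, with sum $P$. Let $P^+$ be its pseudo-inverse. Then $\mathbb E\operatorname{tr}(P^+P_0)\le|\mathcal K_j(e)|/(W+1)$. If this trace is at most $1/2$, then $P_0\preceq P/2$, that is,
$$P_0\preceq P_1+\dots+P_W.\tag{14}$$

Take $e=e_i$. Use the reference pair $e_j^*$ for $P_0$, and use $e_{i+2},e_{i+4},\dots,e_{i+2W}$ for the other forms. By Observation 2 and (6), inequality (14) fails with probability $O(L/W)$. By (S1), each form on its right is at most $m^{-1/20}$ at the coefficient vector of $\Phi_i^j$.

Hence, when $e_i$ and $e_j^*$ are exits, $\Phi_i^j$ is within $Wm^{-1/20}$ in mean square of a function that is constant on $\mathcal C_j$. The difference, multiplied by the indicator of these two exits, lies in $\mathcal U_j(q)$, where $q$ is the quadruple. At a non-exceptional set, it is at most $Wm^{-1/40}\le1/W$ in absolute value.

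So $\Phi_i^j$ is within $1/W$ of a constant $a$ at exits. In the same way, $\Phi_{i-1}^j$ is near a constant $a^-$ at exits. Reversing the pairs and using earlier arcs, $\Phi_i^j$ and $\Phi_{i+1}^j$ are near constants $b$ and $b^+$ at entries.

The three relations (S1) among $e_{i-1},e_i,e_{i+1}$ also concern functions in $\mathcal U_j(q)$. They too hold within $1/W$ at non-exceptional sets. Every pattern on $q$ occurs at a non-exceptional member of $\mathcal C_j$. Therefore $a^-+b$, $a+b^+$ and $a^-+b^+$ all equal $2+O(1/W)$, and so does $a+b$. Since $\Phi_i^j\ge0$, this proves (13). □

### 6.4. The values at the junctions

For $1\le p\le L$, let $i(p)$ be the index of the junction at the left end of stage $p$.

**Proposition 2.** *Whp, $\varphi^p_{i(p)}\ge2-1/B$ for every $p$, and $\varphi^j_{i(p)}\le1/B$ whenever $j<p$.*

*Proof.* Fix a level $j$. Let $S_z^*$ be the union of the blocks of stage at least $j$ selected by $z$, together with their heads and tails. It differs from $S_z$ only on $U$. The sign of each place is a function of $z$ that does not depend on the coarse blocking or on the order.

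Apply Lemma 2(b) to $2^{-\Delta}\psi_j$, once for $S_z^*$ and once for $S_z$. For the latter, first condition on the coarse labels and signs of the vertices in these places. Whp,
$$\big|\mathbb E_z\big[z_I(\psi_j(S_z^*)-\psi_j(S_z))\big]\big|\le n^{-1/4}\qquad(|I|\le2).\tag{15}$$

Next take any two blocks, and form $q$ from the last two places of the first tail and the first two places of the second head. For fixed $z$, Observation 1 shows that $(S_z^*,q)$ has density $O(1)$ with respect to an independent uniform set and sequence in $X_j$, outside a negligible event. Since $\psi_j$ is supported on regular sets,
$$\mathbb E_z\big[\psi_j(S_z^*)\mathbf 1(S_z^*\text{ is exceptional for }q)\big]$$
has expectation $O(W^{-1/2})$. Whp it is at most $W^{-1/4}$ for all levels and all pairs of blocks, and in particular at all junctions.

Number the blocks of stage at least $j$ as $1,\dots,N$ from left to right. Let $x_t(z)\in\{0,1\}$ indicate that block $t$ is selected, and put $x_0=x_{N+1}=0$. Let $\varphi_t$ be the level $j$ value at the junction between blocks $t$ and $t+1$.

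The only arcs of $H$ cut by $S_z^*$ are junctions. No term is attached to two of them. By (2), the sum of $1-\Phi^j_i(S_z^*)$ over the cut junctions is at least $2$.

Suppose that $S_z^*\in\mathcal C_j$ is exceptional at no junction. By (13), junction $t$ contributes $(1-\varphi_t)(x_t-x_{t+1})+O(1/W)$ to this sum. The differences $x_t-x_{t+1}$ add up to zero, so
$$\sum_{t=0}^N\varphi_t(x_{t+1}-x_t)\ge2-O(N/W).$$

Multiply by $w_j(z)\psi_j(S_z^*)$ and average over $z$. The exceptional sets, and the vectors $z$ with $w_j(z)<0$, cause an error of at most $B^{O(1)}W^{-1/4}$. By (15), we may then replace $S_z^*$ by $S_z$. In terms of the weights of Subsection 6.2, we obtain
$$2\Omega-\varphi_0y_1+\sum_{t=1}^{N-1}\varphi_t(y_t-y_{t+1})+\varphi_Ny_N\le B^{-10}.$$

Up to negligible errors, $y_1\le\Omega$ and $y_N\ge0$. Also $\Omega\ge1/3$ and $0\le\varphi_t\le2$. By (O), all the differences $y_t-y_{t+1}$ are non-negative. It follows that $2-\varphi_0=O(B^{-10})$, and that $\varphi_t=O(B^{-5})$ at the left end of each stage $p$ with $j<p\le L$. □

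### 6.5. Proof of Theorem 1

The following definitions depend only on the levels, not on the tour.

For a term $k$, let $j(k)$ be the first level with $\mathbb E_j\beta_k\ge1/W$, if there is one. For an ordered pair $e$ in $Z$, put
$$\mathcal K^*(e)=\{k:\ j(k)\text{ exists and }k\in\mathcal K_{j(k)}(e)\}.$$
Each term lies in at most polylog of these sets. As in (6), $\mathbb E_e|\mathcal K^*(e)|\le L^{2/3}$.

Say that $k$ *serves* $e$ at level $j$ if $k\in\mathcal K_j(e)$ and
$$\mathbb E_j\big[\psi_j\beta_k\mathbf 1(e\text{ is an exit})\big]\ge1/(5L^2).$$
Call level $p$ *new* for $e$ if it is the first level at which some particular term of $\mathcal K^*(e)$ serves $e$. At most $|\mathcal K^*(e)|$ levels are new for $e$.

Given the levels, each junction $e_{i(p)}$ is a uniform ordered pair in $Z$. Therefore
$$\mathbb E\,\big|\{p:\ p\text{ is new for }e_{i(p)}\}\big|\le L^{2/3}.\tag{16}$$
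We show that, on the contrary, whp every $p$ is counted in (16).

Put $i=i(p)$ and $e=e_i$. By (6), whp $|\mathcal K_p(e)|\le L^2$ for all $p$. By Lemma 5 and Proposition 2, we have $\Phi_i^p\ge1$ on a family of non-exceptional sets that have an exit at $e$ and total $\psi_p$-mass at least $1/5$. At each such set, some term of $\mathcal K_p(e)$ with $\alpha_k\ge L^{-2}$ takes the value $1$. Hence one such term $k$ serves $e$ at level $p$ and takes the value $1$ at a non-exceptional set.

If a term of $\mathcal K_j(e)$ takes the value $1$ at a set that is non-exceptional at level $j$, then by definition $\mathbb E_j\beta_k\ge1/W$. So $j(k)$ exists. Since $i$ is sound, (S2) gives $k\in\mathcal K^*(e)$.

Finally, let $j<p$, and suppose that $k\in\mathcal K_j(e)$. By Lemma 5 and Proposition 2, $\Phi_i^j<L^{-2}$ on the non-exceptional members of $\mathcal C_j$ with an exit at $e$. So $\beta_k$ vanishes on them. The exceptional sets have $\psi_j$-mass at most $W^{-1/4}<1/(5L^2)$. Hence $k$ does not serve $e$ at level $j$.

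Thus whp all $L$ levels are counted in (16), a contradiction for large $n$. □

## 7. Conclusion

The difference in size between the one-commodity and multi-commodity formulations cannot be removed entirely by better modelling. For the TSP, and for the CVRP when one route can serve a constant fraction of the customers, every linear formulation of size $n^{2+o(1)}$ admits a point that violates an SE inequality, once $n$ is large. This supports the advice of Letchford and Salazar-González [11] to generate constraints or columns as they are needed.

Our proof does not determine the correct exponent. We have not tried to optimize $c$, and the best upper bound we know remains $O(n^3)$. We also prove nothing about formulations that satisfy the SE inequalities only within a constant factor.
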